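\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\bd}{\mathsf{b}}
\newcommand{\ms}{\mathsf{ms}}
\newcommand{\as}{\mathsf{as}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Function Values and the Noise Spectrum\\ in Non-Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much exact function values help in finding $\eps$-stationary
points from stochastic gradients with bounded noise. For every bound on the
eigenvalues of the noise covariance, we give the dimension-free oracle complexity
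up to a numerical constant. Any summable power-law decay of the eigenvalues yields
a polynomial improvement over the $\eps^{-4}$ rate of stochastic gradient descent.
For noise of fixed rank the optimal rate is $\eps^{-3}$. It falls to $\eps^{-5/2}$
under mean-squared smoothness and, up to logarithms, to the noiseless rate
$\eps^{-2}$ under almost-sure smoothness. These gains are due to the function
values: without them, bounded noise of rank two already forces the classical rates
$\eps^{-4}$ and $\eps^{-3}$, up to logarithms.
\end{abstract}

\section{Introduction}

A basic task in non-convex optimization is to find an $\eps$-stationary point of
$F:\R^d\to\R$, that is, a random point $x$ with $\E\|\nabla F(x)\|\le\eps$. In the
standard stochastic model, $\nabla F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and
the algorithm observes unbiased gradient estimates
\[
g(x,z)=\nabla F(x)+\xi(x,z),\qquad \E\|\xi(x,z)\|^2\le\sigma^2 .
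\]
For small $\eps$, stochastic gradient descent (SGD) uses
$O(\Delta L\sigma^2\eps^{-4})$ such estimates~\cite{GL}. If $g$ is $L$-Lipschitz in
mean square, variance reduction uses $O(\Delta L\sigma\eps^{-3})$~\cite{SPIDER,SNVRG}.
Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth~\cite{ACDFSW} proved that
neither rate can be improved.

Their lower bounds have two notable features. First, the oracle reports the
\emph{exact value} $F(x)$ along with the noisy gradient. Second, the noise has
\emph{rank one}: at each $x$ it lies on a line. Under a variance bound, then, exact
values and low-dimensional noise are of no use, even in combination.

The noise in~\cite{ACDFSW} is, however, a rare spike of size about $\sigma^2/\eps$,
and its authors ask whether almost surely bounded or almost surely smooth noise
permits faster algorithms. Recent lower bounds under these assumptions recover the
old rates by spreading the noise over many coordinates (Section~\ref{sec:related}).
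This suggests a finer question. \emph{When the noise is bounded, how does the
complexity depend on its rank, and is the exact function value still useless?}
We show that each feature is useless alone, apart from logarithms and possibly the
case of rank one, and that together they change every exponent.

\subsection{Contributions}

Assume that $\|\xi(x,z)\|\le\sigma$ and that the $i$th largest eigenvalue of the
noise covariance is at most $\lambda_i$ at every $x$. The eigenvectors are unknown
and may depend on $x$. Define
\begin{equation}\label{eq:psi}
\psi(\tau)=\min\Big\{\sigma^2,\ \sum_{i}\min\{\lambda_i,\tau\}\Big\},\qquad
n_\eps=\min\big\{n\ge1:\psi(\sigma^2/n)\le n\eps^2\big\},\qquad
d_\eps=1+\frac{\psi(\eps^2)}{\eps^2},
\end{equation}
where $n$ ranges over integers, and let $T_\eps=\Delta L/\eps^2$. We prove the
following.

\begin{enumerate}
\item With exact function values, the complexity is $\Theta(T_\eps n_\eps)$. It is
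$\Theta(T_\eps\sqrt{n_\eps}+n_\eps)$ under mean-squared smoothness, and
$\widetilde\Theta(T_\eps\sqrt{d_\eps}+n_\eps)$ under almost-sure smoothness
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Without function values, bounded noise of rank two requires
$\widetilde\Omega(\Delta L\sigma^2\eps^{-4})$ queries. Under almost-sure smoothness
it requires $\widetilde\Omega(\Delta L\sigma\eps^{-3})$ queries
(Theorem~\ref{thm:novalues}).
\end{enumerate}
The lower bounds apply to all randomized algorithms. Table~\ref{tab} lists the
resulting exponents.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
Values & Spectrum & Bounded only & Mean-squared smooth & A.s.\ smooth\\
\hline
exact & unrestricted & $4$ & $3$ & $3$\\
exact & $\lambda_i=\sigma^2i^{-\alpha}$, $\alpha>1$ & $2+\frac{2\alpha}{2\alpha-1}$
 & $2+\frac{\alpha}{2\alpha-1}$ & $2+\frac1\alpha$\\
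exact & fixed rank & $3$ & $5/2$ & $2$\\
none & any with $\lambda_2>0$ & $4$ & $3$ & $3$\\
\hline
\end{tabular}
\caption{The optimal exponent of $1/\eps$ for bounded noise.}\label{tab}
\end{table}

Three consequences stand out.
\begin{itemize}
\item \textbf{Separation between oracles with and without values.} On one and the
same class of instances, exact values save a factor $\widetilde\Theta(\sigma/\eps)$,
however large the dimension.
\item \textbf{The rank needed for optimality of SGD.} With exact values and
$\eps\le\sigma$, bounded noise of rank $k$ has complexity
$\Theta(T_\eps\min\{\sqrt k\,\sigma/\eps,\ \sigma^2/\eps^2\})$. Any bounded-noise
version of the $\eps^{-4}$ bound of~\cite{ACDFSW}, in their oracle model, must
therefore raise the rank from $1$ to $\Omega(\sigma^2/\eps^2)$.
\item \textbf{Separation between almost-sure and second-moment assumptions.} For
rank-one noise with exact values, boundedness improves the rate from $\eps^{-4}$ to
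$\eps^{-3}$. For such bounded noise, replacing mean-squared by almost-sure smoothness
improves it from $\eps^{-5/2}$ to $\widetilde O(\eps^{-2})$.
\end{itemize}

\subsection{Our approach}

Exact values give directional derivatives, but in high dimension one must know which
directions to measure. We let the noise supply them. We draw $n$ noise vectors,
compute the component of the gradient in their span by finite differences, and
estimate only the remaining component by averaging. Bounded noise has little variance
outside the span of its own samples, and $\psi$ measures how little.

For the matching lower bound, we split each link of a chain-like function among many
random directions, weighted by the eigenvalues. Each direction appears in the
stochastic gradient with probability $1/n$. Until it does, function values give only
a few linear measurements of it.

The lower bound without values needs a different mechanism. Noise of rank two hides
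just two numbers at each point. If it hides one bit per link, an algorithm may try
both choices and see which one opens the next link. We therefore lock each link with
logarithmically many bits and arrange the guesses in a binary tree. A wrong guess
creates no stationary point, because the slope leads back to the first wrong bit. At
any point, the hidden part of the gradient consists of two numbers: whether to
advance or retreat, and which way to turn.

\subsection{Related work}\label{sec:related}

Our chains descend from the construction of Carmon et al.~\cite{CDHS}, and our
treatment of random directions follows~\cite{WS,CDHS}. From~\cite{ACDFSW} we take
the Bernoulli oracle and the idea of confining noise to one link with a smooth
progress indicator. Peng, Tang and Jia~\cite{PTJ} use a gated chain of blocks and
weakly biased signs to settle individually smooth finite sums. They also report
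concurrent work of Jin that uses such signs for bounded noise. Chen et
al.~\cite{Chen} prove an $\widetilde\Omega(\eps^{-3})$ bound for bounded, almost
surely smooth samples, using sign blocks of logarithmic size. In view of these works
we claim no novelty for the exponents in the first row of Table~\ref{tab}.
Section~\ref{sec:novalues} also uses weakly biased signs; its contribution is the
reduction to rank two. Fradin et al.~\cite{FSCR} extend~\cite{ACDFSW} to moments of
order below two.

Function values are known to help in dimension one~\cite{CBS}. In arbitrary
dimension, line-search methods with random models use them to accept or reject
steps~\cite{CS}, and guided evolution strategies take finite differences along
surrogate gradients~\cite{GES}. Our estimator follows the pattern of the trace
estimator Hutch++~\cite{Hutch}, which treats a sampled subspace exactly and its
complement by Monte Carlo. We analyze it by a leave-one-out argument familiar from
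ridge regression~\cite{MR}, and insert it into SPIDER~\cite{SPIDER} and its dyadic
variants~\cite{Arora,Chen}. Hiding a target behind noisy directions is also the idea
of the binary-search bound of Foster et al.~\cite{Foster} and of the
hyperbolic-plane bound of Hamilton and Moitra~\cite{HM}. We know of no earlier result
in which function values improve the dimension-free exponent of the present problem.

\subsection{Organization}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:upper} gives the
algorithms and Section~\ref{sec:lower} the matching lower bounds.
Section~\ref{sec:novalues} treats oracles without values. Section~\ref{sec:ext}
contains two extensions, and Section~\ref{sec:disc} lists open problems. Two
derivative estimates are deferred to the appendix.

\paragraph{Notation} Norms are Euclidean for vectors and operator norms for matrices.
The symbols $O,\Omega,\Theta$ hide numerical constants, and a tilde also hides
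logarithms. We write $P_V$ for orthogonal projection onto $V$. We fix a
non-decreasing $C^\infty$ function $\Gamma$ equal to $0$ on $(-\infty,0]$ and to $1$
on $[1,\infty)$.

\section{Setup}\label{sec:setup}

\paragraph{Function class} We consider all $F:\R^d\to\R$ with $L$-Lipschitz gradient
and $F(0)-\inf F\le\Delta$, in all dimensions $d$.

\paragraph{Optimization protocol} We use the protocol of~\cite{ACDFSW}. In each round
a randomized algorithm submits $K$ points. The oracle draws one fresh seed $z$ and
returns $(F(x),g(x,z))$ for each submitted $x$, where $\E g(x,z)=\nabla F(x)$. After
$N$ rounds the algorithm outputs a point $\hat x$. A \emph{gradient-only} oracle
omits $F(x)$.

\paragraph{Oracle classes} Fix $\sigma>0$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$.
Let $\xi=g-\nabla F$ and $\Sigma(x)=\E\,\xi(x,z)\xi(x,z)^\top$. We consider three
nested classes.
\begin{itemize}
\item[($\bd$)] For all $x$ and $z$ we have $\|\xi(x,z)\|\le\sigma$, and the $i$th
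largest eigenvalue of $\Sigma(x)$ is at most $\lambda_i$.
\item[($\ms$)] In addition to ($\bd$), $\E\|g(x,z)-g(y,z)\|^2\le L^2\|x-y\|^2$ for
all $x,y$.
\item[($\as$)] In addition to ($\bd$), every $g(\cdot,z)$ is $L$-Lipschitz.
\end{itemize}
Noise of \emph{rank $k$} corresponds to $\lambda_i=\sigma^2$ for $i\le k$ and
$\lambda_i=0$ for $i>k$. The choice $\lambda_i\equiv\sigma^2$ leaves the spectrum
unrestricted.

\paragraph{Complexity measures} For each class, $\m_\bd,\m_\ms,\m_\as$ denotes the
least $N$ such that, in every dimension, some $N$-round algorithm achieves
$\E\|\nabla F(\hat x)\|\le\eps$ on all instances. A superscript $\nabla$ marks the
gradient-only version. Directly from~\eqref{eq:psi}, $\psi$ is non-decreasing and
$\psi(a\tau)\le a\psi(\tau)$ for $a\ge1$. Hence the condition defining $n_\eps$ is
monotone in $n$, and
\begin{equation}\label{eq:doubling}
n_{a\eps}\le n_\eps\le a^2n_{a\eps},\qquad d_\eps\le a^2d_{a\eps}
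\qquad\text{for integers }a\ge1 .
\end{equation}

\section{Upper bounds with exact function values}\label{sec:upper}

\subsection{Estimating a gradient}

We first bound the variance that escapes the span of $n$ samples.

\begin{lemma}\label{lem:span}
Let $X_1,\dots,X_{n+1}$ be i.i.d.\ with $\|X_i\|\le B$. For every subspace $U$,
\[
\E\dist^2\big(X_{n+1},\spn\{X_1,\dots,X_n\}\big)\le
\frac{2B^2\dim U}{n+1}+2\,\E\dist^2(X_1,U).
\]
\end{lemma}
\begin{proof}
Let $A=\sum_{i\le n+1}X_iX_i^\top$ and
$q_i=X_i^\top(A-X_iX_i^\top+B^2I)^{-1}X_i\le1$. Let $D_i$ be the distance from $X_i$
to the span of the other vectors. On the orthogonal complement of that span, the
inverse in $q_i$ equals $B^{-2}I$, so $D_i^2\le B^2q_i$. By the Sherman--Morrison
formula, $X_i^\top(A+B^2I)^{-1}X_i=q_i/(1+q_i)\ge q_i/2$. Therefore
\[
\sum_iD_i^2\le2\tr\big(B^2A(A+B^2I)^{-1}\big)\le2B^2\dim U+2\sum_i\dist^2(X_i,U).
\]
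For the last step, the matrix in the trace is dominated by both $B^2I$ and $A$; we
use the first bound on $U$ and the second on $U^\perp$. Take expectations and use
symmetry.
\end{proof}

\begin{lemma}\label{lem:est}
For an oracle of class $(\bd)$, let $Y=g(x,z)$, or let $Y=g(x,z)-g(y,z)$ if $K\ge2$.
Let $\mu=\E Y$ and suppose $\|Y-\mu\|\le B$. For every $n\ge1$, we can compute in
$4n$ rounds an estimate $\hat\mu=\mu+e+b$, where $\|b\|$ is below any prescribed
positive tolerance and
\[
\E e=0,\qquad \E\|e\|^2\le\frac1n\min\big\{B^2,\ 8\psi(B^2/n)\big\}.
\]
\end{lemma}
\begin{proof}
Use $2n$ rounds to draw independent copies $Y_i,Y_i'$ of $Y$, and let $V$ be the span
of the $n$ vectors $X_i=Y_i-Y_i'$. For a unit vector $v$, the quotient
$(F(x+hv)-F(x))/h$ is within $Lh/2$ of $\langle\nabla F(x),v\rangle$, and likewise at
$y$. Applying this to an orthonormal basis of $V$, in at most $n$ rounds we obtain
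$P_V\mu+b$ with $\|b\|\le Lh\sqrt n$, where $h>0$ is arbitrary. Finally, let $\bar Y$
be the average of $n$ fresh copies of $Y$, and return
\[
\hat\mu=(P_V\mu+b)+P_{V^\perp}\bar Y .
\]
Then $e=P_{V^\perp}(\bar Y-\mu)$ has mean zero, and
$n\E\|e\|^2=\E\dist^2(Y-\mu,V)$ with $Y$ independent of $V$. This is at most
$\min\{B^2,4\sigma^2\}$.

Now let $U$ be the sum of the leading $k$-dimensional eigenspaces of $\Sigma(x)$ and
$\Sigma(y)$ (of $\Sigma(x)$ alone if $Y=g(x,z)$). Then $\dim U\le2k$ and
$\E\dist^2(Y-\mu,U)\le4\sum_{i>k}\lambda_i$. We have $\|X_i\|\le2B$, and
$\E\dist^2(X_i,S)=2\E\dist^2(Y-\mu,S)$ for every fixed subspace $S$.
Lemma~\ref{lem:span} thus gives
\[
\E\dist^2(Y-\mu,V)\le8\Big(\frac{kB^2}{n}+\sum_{i>k}\lambda_i\Big).
\]
The infimum of the right side over $k\ge0$ is $8\sum_i\min\{\lambda_i,B^2/n\}$.
\end{proof}

\subsection{Upper bounds for the three settings}

\begin{theorem}\label{thm:upper}
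Let $\eps\le\sqrt{\Delta L}$. For $K\ge1$ we have $\m_\bd=O(T_\eps n_\eps)$. For
$K\ge2$ we have
\[
\m_\ms=O\big(T_\eps\sqrt{n_\eps}+n_\eps\big),\qquad
\m_\as=O\big(T_\eps\sqrt{d_\eps}\,\log^{3/2}(2n_\eps)+n_\eps\big).
\]
\end{theorem}
\begin{proof}
Let $\gamma=\eps/(2L)$ and $T=\lceil8T_\eps\rceil$. Starting from $x_0=0$, set
$x_{t+1}=x_t-\gamma v_t/\|v_t\|$, where $v_t$ estimates $\nabla F(x_t)$; we do not
move if $v_t=0$. Smoothness gives
\[
F(x_{t+1})\le F(x_t)-\gamma\|\nabla F(x_t)\|+2\gamma\|v_t-\nabla F(x_t)\|+L\gamma^2/2 .
\]
Summing over $t$ shows that a uniformly chosen point among $x_0,\dots,x_{T-1}$ is
$\eps$-stationary, provided $\E\|v_t-\nabla F(x_t)\|\le\eps/4$ for all $t$.

In each scheme below, $v_t-\nabla F(x_t)$ is a sum of martingale differences and
finite-difference errors. We make the latter total at most $\eps/20$. It then
suffices that the variances of the former sum to at most $\eps^2/32$. A
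\emph{restart} computes $v_t$ by Lemma~\ref{lem:est} with $Y=g(x_t,z)$, $B=\sigma$
and $n=512n_\eps$. It costs $O(n_\eps)$ rounds and has variance at most $\eps^2/64$.

\emph{Class $(\bd)$.} Restart at every step.

\emph{Class $(\ms)$.} Restart whenever $q=\lceil\sqrt{n_\eps}\rceil$ divides $t$.
Otherwise, add to $v_{t-1}$ the average of $16q$ draws of $g(x_t,z)-g(x_{t-1},z)$.
Each such update has variance at most $L^2\gamma^2/(16q)=\eps^2/(64q)$. The total cost
is $O((T/q+1)n_\eps+Tq)$.

\emph{Class $(\as)$.} Let $J=\lceil\log_2(2n_\eps)\rceil$ and restart whenever $2^J$
divides $t$, at total cost $O(T+n_\eps)$. Otherwise, let $2^j$ be the largest power
of two dividing $t$. Add to $v_{t-2^j}$ the estimate of Lemma~\ref{lem:est} for
\[
Y=g(x_t,z)-g(x_{t-2^j},z),\qquad B=2^j\eps,\qquad
n=n_j=\big\lceil2^{j+10}\sqrt{d_\eps J}\,\big\rceil .
\]
Each $v_t$ consists of one restart and at most one update from each level $j<J$.
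Since $\psi(4^j\eps^2/n_j)\le d_\eps\eps^2\max\{1,4^j/n_j\}$, the updates have total
variance at most
\[
\eps^2\sum_{j<J}\Big(\frac{8d_\eps4^j}{n_j^2}+\frac{\min\{4^j,8d_\eps\}}{n_j}\Big)
\le\eps^2\Big(2^{-17}+2^{-10}\sum_{j\ge0}
\min\Big\{\frac{2^j}{\sqrt{d_\eps}},\frac{8\sqrt{d_\eps}}{2^j}\Big\}\Big)
\le\frac{\eps^2}{64},
\]
because the last sum is at most $4\sqrt8<12$. Level $j$ is used at most $T/2^j$
times, so each of the $J$ levels costs $O(T\sqrt{d_\eps J})$ rounds.
\end{proof}

\section{Lower bounds with exact function values}\label{sec:lower}

All our hard instances have the form $g=\nabla_xf$ with $\E f(x,z)=F(x)$, and their
variable consists of $T$ blocks, $x=(x_1,\dots,x_T)$.

\subsection{Confining the noise to one block}

Each block carries a gate $G_t$, which activates the next block, and a slightly wider
indicator $W_t$. The following lemma, proved in Appendix~\ref{app}, adapts the
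smoothed progress indicator of~\cite{ACDFSW}.

\begin{lemma}\label{lem:cutoff}
For $1\le t\le T$, let $W_t$ and $G_t$ be smooth $[0,1]$-valued functions of $x_t$
with Hessians bounded by $B$, such that $G_t>0$ implies $W_t=1$. Put $G_0=1$ and
\begin{equation}\label{eq:omega}
\omega_t=G_{t-1}\cdot\Gamma\Big(1-\sum_{s\ge t}W_s\Big).
\end{equation}
\begin{enumerate}
\item $\|\nabla\omega_t\|^2=O(B)$ and $\|\nabla^2\omega_t\|=O(B)$.
\item At each $x$, for all but at most one $t$, both $\omega_t$ and $\nabla\omega_t$
vanish.
\item If $W_s(x)=0$ for all $s\ge t$, then replacing the functions $W_s,G_s$ for
$s\ge t$ by zero leaves the values and gradients at $x$ of all $G_s$ and $\omega_s$
unchanged.
\end{enumerate}
\end{lemma}

For a function $f$ built from the $G_s$ and $\omega_s$, we write $f^{[t]}$ for the
result of the replacement in part~3. In $f^{[t]}$ we have $\omega_t=G_{t-1}$, and
$\omega_s=0$ for $s>t$. By the chain rule,
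\begin{equation}\label{eq:trunc}
\nabla f(x,z)=\nabla f^{[t]}(x,z)\quad\text{whenever $W_s(x)=0$ for all $s\ge t$.}
\end{equation}

\subsection{A chain with prescribed noise spectrum}

Fix an integer $n\ge1$ and weights $p_1\ge\dots\ge p_m\ge0$ that sum to $1$. By
adding zero weights, assume that $n$ divides $m$. Split $\{1,\dots,m\}$ into
consecutive groups of size $n$. The seed $z$ \emph{selects} one index from each
group, uniformly and independently.

Each block $x_t$ lies in $(\R^D)^m$. Let $u_{t,i}$ be a unit vector in the $i$th
factor, and put
\[
\mu_t=\sum_i\sqrt{p_i}\,u_{t,i},\qquad
\varphi_t(z)=n\sum_{i\text{ selected}}\sqrt{p_i}\,u_{t,i},\qquad
\zeta(z)=\|\varphi_t(z)-\mu_t\| .
\]
Then $\|\mu_t\|=1$, $\E\varphi_t=\mu_t$, and $\zeta$ does not depend on $t$.
Moreover,
\begin{equation}\label{eq:phi}
\operatorname{Cov}(\varphi_t)\preceq\sum_inp_i\,u_{t,i}u_{t,i}^\top,\qquad
\E\zeta^2\le n,\qquad \zeta\le n\sqrt{p_1}+2\sqrt n .
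\end{equation}
The first bound holds because the groups are independent, and it implies the second.
For the third, the weight selected in any group after the first is at most the
average weight of the preceding group, so $\|\varphi_t\|^2\le n^2p_1+n$. If $n=1$
then $\zeta=0$.

Let $r_t=\|x_t-\mu_t\|^2$, $W_t=\Gamma(2-8r_t)$ and $G_t=\Gamma(2-16r_t)$. These
satisfy Lemma~\ref{lem:cutoff} with $B=O(1)$. Let
$\Pi(y)=\frac{y}{\|y\|}\int_0^{\|y\|}\Gamma(3-s)\,ds$. This map is the identity for
$\|y\|\le2$, is $1$-Lipschitz, has norm at most $3$, and has second derivative
$O(1)$. Define
\begin{align*}
F(x)&=\sum_{t=1}^T\Big[\tfrac12\|x_t\|^2-G_{t-1}(x)\big(3+\langle\mu_t,\Pi(x_t)\rangle\big)\Big],\\
f(x,z)&=F(x)-\sum_{t=1}^T\omega_t(x)\,\langle\varphi_t(z)-\mu_t,\Pi(x_t)\rangle .
\end{align*}

\begin{lemma}\label{lem:chain}
There is a numerical constant $C_0\ge1$ such that:
\begin{enumerate}
\item $F(0)-\inf F\le6T$, and $\nabla F$ is $C_0$-Lipschitz.
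\item The noise $\xi=\nabla f-\nabla F$ has mean zero. Its norm and its Lipschitz
constant in $x$ are at most $C_0\zeta(z)$. The $i$th eigenvalue of its covariance is
at most $C_0^2np_i$, where $p_i=0$ for $i>m$.
\item If $r_T>1/16$ then $\|\nabla F(x)\|\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $F(0)\le0$ and $F\ge-6T$. Each summand of $F$ involves two adjacent blocks
and has Hessian $O(1)$, which proves part~1.

Write $\xi=-\sum_tA_t(x)(\varphi_t-\mu_t)$, where $A_t$ is the transposed Jacobian of
$\omega_t(x)\Pi(x_t)$. By Lemma~\ref{lem:cutoff}, each $A_t$ has norm and Lipschitz
constant $O(1)$, and at most one of them is non-zero at any point. Together
with~\eqref{eq:phi}, this proves part~2.

For part~3, take the first $t$ with $r_t>1/16$, so that $G_{t-1}=1$. The gradient of
$F$ in block $t$ is
\[
x_t-\Pi'(x_t)^\top\mu_t+a(x_t-\mu_t),\qquad
a=32\,\Gamma'(2-16r_t)\big(3+\langle\mu_{t+1},\Pi(x_{t+1})\rangle\big)\ge0,
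\]
with $a=0$ if $t=T$. If $\|x_t\|\le2$, this equals $(1+a)(x_t-\mu_t)$ and has norm
above $1/4$. Otherwise $r_t>1$, so $a=0$ and the norm is at least $\|x_t\|-1>1$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $N<Tn/8$ and $D\ge8Tm(KN+1)$, and draw the $u_{t,i}$ independently and uniformly.
Every $N$-round algorithm that observes $(F(x),\nabla f(x,z))$ has
$\E\|\nabla F(\hat x)\|\ge1/16$. The same holds, with $T=1$, for the instance
$f(x,z)=\frac12\|x\|^2-\langle\varphi_1(z),x\rangle$.
\end{lemma}
\begin{proof}
Regard the output as a query in round $N+1$. Divide the rounds into consecutive
phases. A phase ends as soon as the set of indices selected during it has total
weight above $1/2$. The phase lengths are i.i.d.\ and depend only on the seeds. After
$\lfloor n/4\rfloor$ rounds the expected selected weight is at most $1/4$, so a phase
lasts at least $n/4$ rounds with probability at least $1/2$. Hence, with probability
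at least $1/2$, the first $T$ phases last at least $Tn/8$ rounds and contain round
$N+1$. Fix such seeds, and fix the randomness of the algorithm.

Consider a simulated run in which queries in phase $t$ are answered with
$(F(x),\nabla f^{[t]}(x,z))$. Say that $u_{t,i}$ is \emph{disclosed} by the answer in
the first round of phase $t$ that selects $i$, or at the end of phase $t$ if there is
no such round. The function $f^{[t]}(\cdot,z)$ involves only $\varphi_t(z)$ and the
vectors of earlier blocks, so it involves only disclosed vectors. The value $F(x)$
depends on the vectors only through the numbers $\langle x_s,u_{s,i}\rangle$.

Let $S_{s,i}\subseteq\R^D$ be the span of the $(s,i)$-components of all queries made
before $u_{s,i}$ is disclosed. Condition on all other hidden vectors. Apply
Gram--Schmidt to these components in order, and pad the result to $KN+1$ orthonormal
vectors. Each of these vectors is a function of the inner products of $u_{s,i}$ with
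its predecessors. By rotation invariance and induction, the inner products are
distributed as the first $KN+1$ coordinates of a uniform unit vector. Thus
$\E\|P_{S_{s,i}}u_{s,i}\|^2\le(KN+1)/D$. By Markov's inequality and a union bound,
with probability at least $3/4$,
\[
\dist^2(u_{s,i},S_{s,i})\ge1/2\qquad\text{for all }s,i .
\]

On this event, take a query in phase $t$ and any $s\ge t$. When the query is made,
the undisclosed vectors of block $s$ have total weight at least $1/2$. Hence
$r_s\ge\sum_{i\text{ undisclosed}}p_i/2\ge1/4$, and $W_s=0$. By~\eqref{eq:trunc}, the
simulated and real runs coincide. The output has $r_T\ge1/4$, so
Lemma~\ref{lem:chain} gives
$\E\|\nabla F(\hat x)\|\ge\frac12\cdot\frac34\cdot\frac14\ge\frac1{16}$.

For the quadratic instance, the real answers already have the two properties used
above, and $\|\nabla F\|^2=r_1$.
\end{proof}

\subsection{Lower bounds for the three settings}

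\begin{theorem}\label{thm:lower}
There is a numerical constant $c>0$ such that for every $K\ge1$, every spectrum and
every $\eps\le c\sqrt{\Delta L}$,
\[
\m_\bd\ge c\,T_\eps n_\eps,\qquad
\m_\ms\ge c\big(T_\eps\sqrt{n_\eps}+n_\eps\big),\qquad
\m_\as\ge c\big(T_\eps\sqrt{d_\eps}+n_\eps\big).
\]
\end{theorem}
\begin{proof}
Let $\gamma=17\eps$ and $\kappa=\lceil51C_0\rceil\eps\ge3C_0\gamma$. We use the
rescaled functions $\gamma\ell f(x/\ell,z)$, for a length $\ell$ chosen below. By
Lemma~\ref{lem:progress}, they require at least $Tn/8$ rounds.

\emph{Choice of weights.} Suppose that $n$ and $\tau$ satisfy
\begin{equation}\label{eq:feasible}
n\tau\le\sigma^2\qquad\text{and}\qquad n\kappa^2<\psi(\tau).
\end{equation}
Some finite partial sum of $\sum_i\min\{\lambda_i,\tau\}$ exceeds $n\kappa^2$. Let
the $p_i$ be its terms, normalized to sum to $1$. Then
$\kappa^2np_i\le\min\{\lambda_i,\tau\}$. By Lemma~\ref{lem:chain}
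and~\eqref{eq:phi}, the rescaled noise has $i$th eigenvalue at most $\lambda_i$ and
norm at most $(\sqrt{n\tau}+2\kappa\sqrt n)/3\le\sigma$. We use two solutions
of~\eqref{eq:feasible}:
\[
\text{(A)}\quad n=n_\kappa-1,\ \ \tau=\sigma^2/n;\qquad\qquad
\text{(B)}\quad n=\lceil\psi(\kappa^2)/\kappa^2\rceil-1,\ \ \tau=\kappa^2 .
\]
If the formula gives $n\le1$, we use instead the noiseless instance with $n=p_1=1$.
By~\eqref{eq:doubling}, $n=\Omega(n_\eps)$ in (A) and $n=\Omega(d_\eps)$ in (B). In
both cases $n\le n_\eps$, since~\eqref{eq:feasible} implies $n<n_\kappa$. In (B) we
also have $np_1\le1$, so $\zeta\le3\sqrt n$.

\emph{The additive term.} Use the quadratic instance with choice (A) and
$\ell=\gamma/L$. Every sample gradient is $L$-Lipschitz, and the initial gap is
$\gamma^2/(2L)\le\Delta$. Hence all three complexities are $\Omega(n_\eps)$.

\emph{The main term.} Use the chain with $T=\lfloor\Delta/(6\gamma\ell)\rfloor$. For
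class $(\bd)$, take choice (A) and $\ell=C_0\gamma/L$. Then $\nabla F$ is
$L$-Lipschitz after rescaling, and $T=\Omega(T_\eps)$.

For class $(\ms)$ take choice (A), and for class $(\as)$ take choice (B). In both
cases let $\ell=4C_0\gamma\sqrt n/L$. The rescaled sample gradient has Lipschitz
constant at most $L(1+\zeta(z))/(4\sqrt n)$. This is at most $L$ in mean square in
(A), and for every $z$ in (B). If $T\ge1$, the lower bound $Tn/8$ is
$\Omega(T_\eps\sqrt n)$. If $T=0$, then $T_\eps\sqrt n=O(n)$, and the additive term
suffices.
\end{proof}

\section{Lower bounds without function values}\label{sec:novalues}

\subsection{A chain with noise of rank two}

Each block now lies in $\R^M$ and hides a string $\theta_t\in\{\pm1\}^M$. The signs
of $x_t$ form a guess of this string, with $\sgn0=1$. Define
\[
\beta(u)=\Gamma(2-4|u|),\quad a=\frac1{4\sup|\beta'|},\quad\delta=\frac a{20},\quad
\eta=\frac1{4(M+1)},\quad R(u)=\int_0^u\Gamma(s/\delta^2-1)\,ds .
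\]
The bump $\beta$ equals $1$ for $|u|\le1/4$ and $0$ for $|u|\ge1/2$; in particular
$a\le1/16$. The ramp $R$ vanishes for $u\le\delta^2$, and $R'(u)=1$ for
$u\ge2\delta^2$.

The \emph{height} of $y\in\R^M$ is a smooth count of how many signs have been decided.
Let $q_j=j+y_j^2$ for $j\le M$, let $q_{M+1}=M+1$, and put
\[
h(y)=-\frac1\vartheta\log\sum_{j=1}^{M+1}e^{-\vartheta q_j},\qquad
w_j=e^{-\vartheta(q_j-h)},\qquad\vartheta=\delta^{-2}\log(3/\eta).
\]
The $w_j$ sum to $1$, so the largest is at least $4\eta$. We have
$\partial_jh=2w_jy_j$ and
\begin{equation}\label{eq:tight}
h\le q_j\ \text{ for all }j,\qquad q_j\le h+\delta^2\ \text{ whenever }w_j\ge\eta/3 .
\end{equation}
In particular $0<h\le M+1$.

Consider coefficient vectors $c$ with one entry $c_v$ for each sign string $v$ of
length $1,\dots,M$, and one entry $c_j$ for each $j\le M$. Define the following
function, which is linear in $c$:
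\[
H_c(u,y)=2\sum_{j=1}^Mc_{\sgn(y_1,\dots,y_j)}\,R(u-j)
-a\sum_{j=1}^Mc_j\,\beta(u-j)\arctan y_j .
\]
It vanishes for $u\le1/2$. We encode a string $\theta$ by the vector $c(\theta)$ with
$c_j=\theta_j$, with $c_v=1$ for the $M$ strings
$v=(\theta_1,\dots,\theta_{j-1},-\theta_j)$, and with all other entries zero. For
this vector, the first sum penalizes height beyond the first wrong sign. The second
sum pushes the coordinate at the current height towards its correct sign.

Let
\[
W_t=\mathbf 1\{\sgn x_t=\theta_t\}\,\Gamma\big(4(h(x_t)-M)-1\big),\qquad
G_t=\mathbf 1\{\sgn x_t=\theta_t\}\,\Gamma\big(4(h(x_t)-M)-2\big),
\]
and define $\omega_t$ by~\eqref{eq:omega}. Fix an integer $n\ge1$. Let $\hat c_t(z)$
have mean $c(\theta_t)$ and entries in $\{\pm4\sqrt n\}$, independent across entries
and blocks. (The seed consists of the uniform variables that generate these entries,
and is not observed.) The instance is
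\begin{align*}
F(x)&=\sum_{t=1}^T\Big[\eta\|x_t\|^2-G_{t-1}(x)\big(h(x_t)+2M+2\big)
+H_{c(\theta_t)}\big(G_{t-1}(x)h(x_t),\,x_t\big)\Big],\\
f(x,z)&=F(x)+\sum_{t=1}^TH_{\hat c_t(z)-c(\theta_t)}\big(\omega_t(x)h(x_t),\,x_t\big).
\end{align*}
The cutoff $\omega_t$ acts on the height, inside $H$. Placing it outside would add a
third noise direction.

\begin{lemma}\label{lem:regular}
The functions $F$ and $f(\cdot,z)$ are smooth, and there is $1\le P=O(M^5)$ such that
\[
F(0)-\inf F\le PT,\quad\|\nabla^2F\|\le P,\quad
\|\nabla f-\nabla F\|\le P\sqrt n,\quad\|\nabla^2f\|\le P\sqrt n .
\]
At every $x$, the noise $\nabla f-\nabla F$ has mean zero and rank at most two.
\end{lemma}

We prove Lemma~\ref{lem:regular} in Appendix~\ref{app}. The next lemma shows that
wrong or unfinished guesses are never stationary.

\begin{lemma}\label{lem:large}
If $G_T(x)<1$ then $\|\nabla F(x)\|\ge\eta\delta$.
\end{lemma}
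\begin{proof}
Take the first $t$ with $G_t<1$, so that $G_{t-1}=1$. Write $y=x_t$ and $h=h(y)$. By
flipping coordinates, assume $\theta_t=(1,\dots,1)$. Let $j^\circ$ be the first
negative coordinate of $y$. The derivative of $-u+H_{c(\theta_t)}(u,y)$ at $u=h$ is
\[
\nu_0=-1+2R'(h-j^\circ)+e,\qquad|e|\le1/2,
\]
where the middle term is absent if there is no negative coordinate. Thus
$|\nu_0|\le3/2$. The same bound in block $t+1$ shows that the derivative of the
$(t+1)$st summand of $F$ with respect to $G_t$ is at most $\frac32(M+1)-(2M+2)<0$.
Locally $G_t$ is a non-decreasing function of $h$, and by~\eqref{eq:tight} its
derivative vanishes unless all $y_j>1/2$. Therefore
\begin{equation}\label{eq:partial}
\frac{\partial F}{\partial y_j}=2(\eta+\nu w_j)\,y_j-\frac{20\delta\,\beta(h-j)}{1+y_j^2},
\end{equation}
where $\nu\le\nu_0$, with equality unless all $y_j>1/2$. Let $j$ be the first index
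with $y_j\le\delta$, and let $j=M+1$ if there is none.

\emph{Case 1: $j\le M$ and $y_j<-\delta$.} Here $j=j^\circ$ and $\nu=\nu_0$. If
$\nu w_j\ge-\eta/2$, then~\eqref{eq:partial} is at most $-\eta\delta$. Otherwise
$\nu<0$ and $w_j>\eta/3$. The first inequality forces $h<j+2\delta^2$. The second
gives $j+y_j^2\le h+\delta^2$ by~\eqref{eq:tight}. Hence $y_j^2\le3\delta^2$ and
$\beta(h-j)=1$, so~\eqref{eq:partial} is at most $3\sqrt3\,\delta-10\delta\le-\delta$.

\emph{Case 2: $j=M+1$ or $|y_j|\le\delta$.} Now $h\le q_j\le j+\delta^2$, and
$j^\circ\ge j$ if it exists. The ramp is therefore inactive, and $\nu\le-1/2$. Let
$i$ minimize $q_i$. Then $w_i\ge4\eta$, and $i\le j$ because $i\le q_i\le q_j<j+1$.
\begin{itemize}
\item If $i<j$, then $y_i>\delta$ and $\eta+\nu w_i\le-\eta$, so
$\partial F/\partial y_i\le-2\eta\delta$.
\item If $i=j\le M$, then $\nu=\nu_0$ and $|h-j|\le\delta^2$, so
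$\partial F/\partial y_j\le3\delta-10\delta$.
\item If $i=j=M+1$, then all signs are correct and $h\ge M+1-\delta^2$. This gives
$G_t=1$, which we excluded.\qedhere
\end{itemize}
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:fano}
Let $N<Tn/2$ and $M\ge4\log_2(16KTn)$, and draw the $\theta_t$ independently and
uniformly. Every $N$-round algorithm that observes $\nabla f(x,z)$ has
$\E\|\nabla F(\hat x)\|\ge\eta\delta/4$.
\end{lemma}
\begin{proof}
Regard the output as a query in round $N+1$ and in all later rounds. We simulate the
run with a counter $t$, initially $1$. When a batch is submitted, we increase $t$ by
one if some point in the batch has $\sgn x_t=\theta_t$. We then answer with
$\nabla f^{[t]}$, or stop if $t>T$. By linearity of $H_c$, the function $f^{[t]}$
depends only on $\theta_1,\dots,\theta_{t-1}$ and $\hat c_1,\dots,\hat c_t$.

Call a query \emph{lucky} if $\sgn x_s=\theta_s$ for some $s$ larger than the counter
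at submission. Such a $\theta_s$ is independent of the run so far. A lucky query thus
occurs by round $N+1$ with probability at most $(KN+1)T2^{-M}\le1/4$. In the absence
of lucky queries, \eqref{eq:trunc} shows that the simulated answers are the real ones.

Condition on the run up to the moment when the counter becomes $t$, and on
$\theta_1,\dots,\theta_{t-1}$. The string $\theta_t$ is still uniform. Continue the
run with the counter frozen at $t$. The next $n$ batches contain at most
$Kn\le2^{M/4}$ guesses, and they depend on $\theta_t$ only through at most $n$ draws
of $\hat c_t$. An entry of $\hat c_t$ with mean zero is a fair sign times $4\sqrt n$.
Each of the $2M$ other entries has Kullback--Leibler divergence at most $1/(16n)$
from that law. The mutual information between $\theta_t$ and the $n$ draws is
therefore at most $M/8$. By Fano's inequality for lists, some guess is correct with
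probability at most
\[
\frac{M/8+\log2}{\log(2^M/2^{M/4})}\le\frac12,
\]
where we used $M\ge16$.

So each value of the counter survives $n$ further batches with conditional probability
at least $1/2$. By comparison with a binomial variable, with probability at least
$1/2$ the simulation does not stop before round $Tn/2+1$, which exceeds $N+1$. Hence,
with probability at least $1/4$, the real output has $\sgn\hat x_T\ne\theta_T$, and
Lemma~\ref{lem:large} applies.
\end{proof}

\begin{theorem}\label{thm:novalues}
There is a numerical constant $C$ such that the following holds for noise of rank
two. Let $\eps\le\min\{\sigma,\sqrt{\Delta L}\}$ and
$\Lambda=\log^C(4K\Delta L\sigma^2/\eps^4)$, and assume $\sigma/\eps\ge\Lambda$. Then
\[
\m^\nabla_\bd\ge\frac{\Delta L\sigma^2}{\Lambda\eps^4}\quad\text{if }
\frac{\Delta L}{\eps^2}\ge\Lambda,\qquad\text{and}\qquad
\m^\nabla_\ms\ge\m^\nabla_\as\ge\frac{\Delta L\sigma}{\Lambda\eps^3}\quad\text{if }
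\frac{\Delta L}{\sigma\eps}\ge\Lambda .
\]
\end{theorem}

SGD and SPIDER match these bounds up to a factor $O(\Lambda)$. For a general
spectrum, apply the theorem with $\min\{\sigma,\sqrt{\lambda_2}\}$ in place of
$\sigma$. This gives the last row of Table~\ref{tab}.

\begin{proof}
Let $M=\lceil4\log_2(16K\Delta L\sigma^2/\eps^4)\rceil$ and
$\gamma=5\eps/(\eta\delta)=\Theta(M\eps)$. Use the functions $\gamma\ell f(x/\ell,z)$
with
\[
n=\Big\lfloor\frac{\sigma^2}{\gamma^2P^2}\Big\rfloor,\qquad
T=\Big\lfloor\frac{\Delta}{\gamma\ell P}\Big\rfloor,\qquad
\ell=\begin{cases}\gamma P/L&\text{for class }(\bd),\\
\gamma P\sqrt n/L&\text{for class }(\as).\end{cases}
\]
For large $C$ the hypotheses give $n,T\ge1$. By Lemma~\ref{lem:regular}, the instance
belongs to the required class. Since $n\le\sigma^2/\eps^2$ and $T\le T_\eps$,
Lemma~\ref{lem:fano} shows that $Tn/2$ rounds are necessary. As $P=O(M^5)$, this is
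at least the claimed bound for large $C$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Finite moments}

For noise of low rank, any moment above the second already makes function values
useful. The case $p=2$, $k=1$ of the next result is the $\eps^{-4}$ bound
of~\cite{ACDFSW}.

\begin{proposition}
Let $2\le p<\infty$, $1\le k\le\sigma^2/\eps^2$ and $\eps\le c\sqrt{\Delta L}$. For
oracles with exact values whose noise has rank at most $k$ and satisfies
$\E\|\xi(x,z)\|^p\le\sigma^p$, the complexity is $\Theta(T_\eps Q)$, where
\[
Q=k\Big(\frac{\sigma}{\eps\sqrt k}\Big)^{p/(p-1)} .
\]
\end{proposition}
\begin{proof}
Among $n+1$ vectors in a $k$-dimensional space, at most $k$ lie outside the span of
the others. In the proof of Lemma~\ref{lem:est}, a fresh difference $X_{n+1}$
therefore lies outside $V$ with probability at most $k/n$. H\"older's inequality gives
$\E\dist^2(X_{n+1},V)\le4\sigma^2(k/n)^{1-2/p}$. Hence
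$\E\|e\|^2\le2(\sigma^2/k)(k/n)^{2-2/p}$, which is at most $\eps^2/64$ for some
$n=O(Q)$. Restarting at every step gives the upper bound.

For the lower bound, use the chain of Section~\ref{sec:lower}, scaled as for class
$(\bd)$. Take $n=\max\{1,\lfloor c_1Q\rfloor\}$ with a small constant $c_1$, and take
$\min\{k,n\}$ equal non-zero weights. If $n=1$ there is no noise. Otherwise, the $L^p$
norm of $\varphi_t$ is $\sqrt k\,(n/k)^{1-1/p}$ if $n\ge k$, and $\sqrt n$ if $n<k$.
Both are at most $\sqrt{c_1}\,\sigma/\eps$, the latter because $Q\le\sigma^2/\eps^2$.
The rescaled noise thus has $L^p$ norm at most $34C_0\sqrt{c_1}\,\sigma\le\sigma$, and
Lemma~\ref{lem:progress} applies.
\end{proof}

\subsection{Inexact function values}

The speedup does not rely on infinite precision. If values have absolute error at most
$\varrho$, a difference quotient with step $2\sqrt{\varrho/L}$ has error at most
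$2\sqrt{L\varrho}$. A restart then has finite-difference error
$O(\sqrt{n_\eps L\varrho})$. The first two bounds of Theorem~\ref{thm:upper}
therefore hold whenever $\varrho$ is at most a small constant times
$\eps^2/(Ln_\eps)$.

\section{Discussion}\label{sec:disc}

With exact function values, the spectrum of bounded noise determines the complexity of
finding stationary points. Without them, two non-zero eigenvalues are enough to force
the classical exponents. Three questions remain.

\paragraph{Rank one without values} For bounded rank-one noise and a gradient-only
oracle, we know only that the complexity lies between $\eps^{-3}$ and $\eps^{-4}$. Our
construction uses its second noise direction at the branch points of the tree, and we
do not know whether this can be avoided.

\paragraph{Logarithmic factors} The bounds on $\m_\as$ differ by a factor
$\log^{3/2}(2n_\eps)$. In particular, we do not know whether almost surely smooth
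noise of fixed rank admits the rate $O(\eps^{-2})$. We have not optimized the
logarithms in Theorem~\ref{thm:novalues}.

\paragraph{Noisy values} Accurate values give the rates of Theorem~\ref{thm:upper},
and absent values give those of Theorem~\ref{thm:novalues}. It would be useful to
determine the complexity between these extremes, as a function of the variance of the
values.

\appendix
\section{Proofs from Sections~\ref{sec:lower} and~\ref{sec:novalues}}\label{app}

\subsection{Proof of Lemma~\ref{lem:cutoff}}

A non-negative function $\phi$ on Euclidean space with $\|\nabla^2\phi\|\le B$
satisfies $\|\nabla\phi\|^2\le2B\phi$. This applies to $G_{t-1}$. It also applies to
$\phi=\sum_{s\ge t}W_s$, whose Hessian is block diagonal. The derivatives of $\Gamma$
at $1-\phi$ vanish unless $\phi\le1$. The chain and product rules now give part~1.

If $\omega_{t'}>0$ and $t<t'$, then $G_{t'-1}>0$. Hence $W_{t'-1}=1$ and
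$\omega_t=0$. A smooth non-negative function has zero gradient wherever it vanishes,
which proves part~2. In part~3, for $s\ge t$ both $W_s$ and $G_s$ vanish at $x$, and
so do their gradients. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

We first bound the derivatives of $h$. Since $q_j=h+\vartheta^{-1}\log(1/w_j)$,
\[
\sum_{j\le M}w_jy_j^2\le\sum_jw_jq_j\le h+\vartheta^{-1}\log(M+1)\le M+2 .
\]
Hence $\|\nabla h\|^2\le4(M+2)$. The Hessian
\[
\nabla^2h=\operatorname{diag}\big(2w_j-4\vartheta w_jy_j^2\big)+\vartheta\,\nabla h\nabla h^\top
\]
has norm $O(\vartheta M)=O(M^2)$.

Near a point with $y_i=0$ we have $h<i+\delta^2$. In that neighborhood $W_t$ and
$G_t$ vanish, and so does $R(u-j)$ for all $u\le h$ and $j\ge i$. The sign functions
therefore cause no discontinuity, and $W_t$, $G_t$, $F$ and $f$ are smooth.
Lemma~\ref{lem:cutoff} applies with $B=O(M^2)$.

Let $u(x)$ be $G_{t-1}(x)h(x_t)$ or $\omega_t(x)h(x_t)$. Then
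$\|\nabla u\|=O(M^2)$ and $\|\nabla^2u\|=O(M^3)$. With the signs held fixed, the
gradient and Hessian of $H_c$ are $O(M\|c\|_\infty)$. Thus $H_c(u(x),x_t)$ has
gradient and Hessian $O(M^5\|c\|_\infty)$.

Each summand of $F$ involves two adjacent blocks, so $\|\nabla^2F\|=O(M^5)$. Apart
from $\eta\|x_t\|^2$, each summand is $O(M)$ in absolute value, which bounds the
initial gap.

If $\omega_t(x)=0$, the $t$th noise term vanishes near $x$, because $H_c(u,\cdot)=0$
for $u\le1/2$. So at most one noise term contributes at $x$. Its coefficient vector
has mean zero and entries of size at most $5\sqrt n$. This gives unbiasedness and the
remaining bounds. Finally, at most one $j$ has $\beta(u(x)-j)\ne0$. The gradient of
the contributing term therefore lies in the span of $\nabla u(x)$ and the $j$th
coordinate vector of block $t$, and neither vector depends on $z$. \qed

\end{document}
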